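# How Many Weighted Sums Does It Take to Track a Piecewise Stationary Mean?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider independent $[0,1]$-valued observations whose mean is constant on unknown epochs of length at least $N$, where $N$ is known. The current mean must be estimated by a function of $d$ weighted sums of the past. The weights are preset, but need not come from a recursion. Let $K$ be the least factor for which the error $n\le N$ observations into an epoch is at most $K/\sqrt n$ with probability $3/4$, whatever $n$ is. For large $N$ we determine $K$ up to absolute constants, for every $d$. Its order is $N^{1/4}$ for one sum, $N^{1/6}$ for two, and only $(\log N)^{3/2}$ for three. The unrestricted optimum $\sqrt{\log\log N}$ needs order $\log N$ sums. If $J$ transitions may occur within $N$ steps, the drop from polynomial to polylogarithmic happens at exactly $2J+1$ sums.

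**Key words:** Piecewise stationary sequence, adaptive mean tracking, linear statistics, minimax lower bound.

**AMS Subject Classification:** 62C20, 62L12, 60C05.

## 1 Introduction

A bandit learner facing changing rewards needs an estimate of the present mean of each arm. If the mean is known to have last changed $n$ observations ago, then a plain average has error of order $n^{-1/2}$. When $n$ is unknown, the usual remedy is to compare averages over many windows (Lepski 1990, Goldenshluger and Nemirovski 1997). Mazzetto and Upfal (2023) use all dyadic windows, hence logarithmically many, and obtain error of order $\sqrt{\log\log n/n}$. An iterated logarithm is known to be unavoidable in related change point problems (Gao et al. 2020). For regret criteria we refer to Gafni et al. (2026) and to Lu and Hazan (2022). The latter use $O(\epsilon^{-1}\log\log t)$ experts over $t$ rounds and pay a factor $n^{\epsilon/2}$.

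At the other extreme, Ganesan (2024) keeps a single weighted running average. That work assumes a known minimum epoch duration and tunes the average to a tracking delay chosen in advance.

In this paper we ask what a known minimum duration allows when all delays must be served at once. We give matching upper and lower bounds for every number of weighted sums. One or two sums lose a power of the epoch duration, however they are chosen and combined. Three sums lose only a power of its logarithm. Logarithmically many are needed to come within a constant of the best estimator.

Section 2 describes the model, analyses window averages and states our results. Sections 3 and 4 prove Theorems 1 and 2. Section 5 proves the consequence for the randomly sampled model of Ganesan (2024).

## 2 Tracking with Weighted Sums

Let $X_1,\dots,X_t$ be independent with values in $[0,1]$ and means $\mu_1,\dots,\mu_t$. A time $s$ with $\mu_s\ne\mu_{s-1}$ is a *transition time*. The maximal intervals of constant mean are the *epochs*.

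The sequence belongs to $\mathcal P_J(N)$ if all transition times exceed $N$ and any $N$ consecutive integers contain at most $J$ of them. In particular, it belongs to $\mathcal P_1(N)$ if every epoch has length at least $N$. The *age* $\tau(l)$ is the largest $n\le\min(l,N)$ with $\mu_{l-n+1}=\dots=\mu_l$.

A *$d$-valued tracker* has the form
$$Y_l=g_l\big(H_l(X_1,\dots,X_l)^{\top}\big),$$
where $H_l$ is a deterministic real $d\times l$ matrix and $g_l:\mathbb R^d\to\mathbb R$ is measurable. It has *loss $K$ at level $\alpha$* if
$$\mathbb P\Big(|Y_l-\mu_l|>K/\sqrt{\tau(l)}\Big)\le\alpha \tag{2.1}$$
for every $l\le t$ and every sequence in $\mathcal P_J(N)$. The tracker may depend on $N,J$ and $\alpha$, and we always take $\alpha\le1/4$.

Let $K_J(d,N)$ be the infimum of the losses at level $1/4$. Our upper bounds hold for every $t$ and our lower bounds for every $t\ge3N$. We write $\|\cdot\|$ for the Euclidean norm and $c,C$ for positive constants that may change between lines.

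We use the following standard estimates.

**Lemma 1.**

(a) *If $U_j\in[0,1]$ are independent, $h$ is a real vector and $x>0$, then*
$$\mathbb P\Big(\Big|\sum h_j(U_j-\mathbb EU_j)\Big|>x\|h\|\Big)\le2e^{-2x^2}.$$
*Also $U=\sum U_j$ satisfies $\mathbb P(U\le\mathbb EU/2)\le e^{-\mathbb EU/8}$.*

(b) *If a random vector has independent coordinates with densities at most $B$, then its orthogonal projection on a $d$-dimensional subspace has density at most $(CB)^d$, with $C$ absolute.*

(c) *If $z$ is uniform on the unit sphere of $\mathbb R^r$, $\|y\|=1$ and $0<x<1$, then $\mathbb P(|\langle y,z\rangle|>x)\le2e^{-rx^2/2}$. For every $x>0$, a ball of radius $x\sqrt r$ in $\mathbb R^r$ has volume at most $(5x)^r$.*

(d) *Suppose each of finitely many events has probability at most $p$ and is mutually independent of all but $D$ of the others. If $ep(D+1)\le1$, then with positive probability none occurs.*

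See Hoeffding (1963) for (a), Rudelson and Vershynin (2015) for (b), Ball (1997) for (c), and Alon and Spencer (2008) for (d), which is the local lemma.

We first see what the usual comparison of windows achieves with $d$ averages. For $l\le N$ no transition has occurred, and the plain average has loss $\sqrt{\log(2/\alpha)}$. So here and in all later constructions we take $l>N$.

Put $R=N^{1/(d+1)}$, $n_i=\lceil R^i\rceil$ and $\lambda=\sqrt{\log(2d/\alpha)}$. Let $A_0=1/2$, and for $1\le i\le d$ let $A_i$ be the average of the last $n_i$ observations. Intersect the intervals $[A_i-\lambda n_i^{-1/2},A_i+\lambda n_i^{-1/2}]$ in the order $i=0,1,\dots,d$ for as long as the result is nonempty, and output its midpoint.

By Lemma 1(a), with probability at least $1-\alpha$ all intervals with $n_i\le\tau(l)$ contain $\mu_l$. The largest such $i$ satisfies $\tau(l)\le Rn_i$, and the error is at most $2\lambda n_i^{-1/2}$. The loss is therefore at most
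$$2N^{1/(2d+2)}\sqrt{\log(2d/\alpha)}. \tag{2.2}$$

This argument does not use the spacing of the transitions. Our first result says exactly when the spacing begins to help.

**Theorem 1.** *Fix $J,d\ge1$. There are $c,C,N_0$, depending only on $J$ and $d$, such that the following hold for $N\ge N_0$ and $t\ge3N$.*

(a) *If $d\le2J$, then $cN^{1/(2d+2)}\le K_J(d,N)\le CN^{1/(2d+2)}$.*

(b) *If $d\ge2J+1$, then $K_J(d,N)\le C(\log N)^{2J-1/2}$.*

*At level $\alpha$, both upper bounds hold with the extra factor $\sqrt{\log(1/\alpha)}$.*

Our main result gives the order of the loss for all $d$ when $J=1$.

**Theorem 2.** *Put $L=\log N$ and*
$$\Phi(d,N)=\begin{cases}N^{1/(2d+2)},& d=1,2,\\ L^{\frac12+\frac1{d-2}},&3\le d\le\log L,\\ \sqrt{(L\log L)/d},&\log L<d\le L,\\ \sqrt{\log L},& d>L.\end{cases}$$
*There are absolute constants $c,C,N_0$ such that for all $N\ge N_0$, $t\ge3N$ and $d\ge1$,*
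$$c\,\Phi(d,N)\le K_1(d,N)\le C\,\Phi(d,N).$$
*The lower bound holds already for sequences with at most one transition and all epochs of length at least $N$.*

The choice $d=t$ covers every estimator. So order $\log N$ sums are necessary and sufficient for a loss within a constant of the best possible.

To see why three sums do so well, let $s$ count time backwards. One sum is an average of older observations and serves as a baseline. The other two have weights of order $s^{-1/2}$ and $s^{-1/2}\log s$, so their fluctuations are polylogarithmic. A jump of size $\Delta$ and age $n$ moves them by about $\Delta\sqrt n$ and $\Delta\sqrt n\log n$. Their ratio reveals $n$, and hence $\Delta$.

Every linear recursion on $d$ stored values with preset coefficients, followed by any readout, is a $d$-valued tracker. The lower bounds therefore apply to all such recursions. Our constructions use only the last $N$ observations. They can be accumulated in $d$ stored values if estimates are due at prescribed times at least $N$ apart. We do not claim that $d$ stored values produce them at every round.

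Finally we turn to the model of Ganesan (2024). Fix $0<\beta<\gamma_0<1$ and $0<\mu_0\le1/4$. Call a sequence *admissible* if all epochs have length at least $t^{\gamma_0}$ and all means are at least $\mu_0$. Time $j$ is sampled with probability $j^{-\beta}$, independently of everything else. The tracker is applied to the sampled values $X_{T(1)},X_{T(2)},\dots$, and the requirement is
$$|Y_l-\mu_{T(l)}|\le\mu_{T(l)}t^{-b}\quad\text{whenever }T(l)\text{ is at least }t^{\gamma}\text{ after the start of its epoch}. \tag{2.3}$$

For a preselected $\gamma$, the proof in that paper works with exponents $b<\gamma(\gamma-\beta)/2$. A plain average of $t^{\gamma-\beta}$ samples has exponent $(\gamma-\beta)/2$, and we measure the shortfall from this value.

Call $\rho>0$ *attainable with $d$ values* if, for some $\theta>0$ and all large $t$, there is a $d$-valued tracker with the following property. For every admissible sequence, with probability at least $1-\exp(-t^\theta)$, the relation (2.3) holds with $b=\frac{\gamma-\beta}2-\rho$ for all $\gamma\in(\beta+2\rho,\gamma_0)$ simultaneously.

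**Corollary 3.** *The infimum $\rho_d$ of the shortfalls attainable with $d$ values is*
$$\rho_1=\frac{\gamma_0-\beta}4,\qquad\rho_2=\frac{\gamma_0-\beta}6,\qquad\rho_d=0\quad(d\ge3).$$

Several ideas in the proofs are classical. Recovering $J$ jumps from about $2J$ moments is Prony's method (see Vetterli et al. 2002). Preferring the oldest transition that fits the data is Lepski's principle. Folding a long curve into a ball, and bounding the number of messages by volume, go back to Shannon (1949).

## 3 Proof of Theorem 1

The upper bound in (a) is (2.2). The rest takes three steps. We first prove the lower bound in (a). We then reduce the construction of a tracker to the choice of one vector for each dyadic scale. Finally we choose these vectors on the moment curve.

*Step 1*: All lower bounds use $X=\mu+\xi$, where $\mu_j\in[1/4,3/4]$ and the $\xi_j$ are independent with the symmetric density
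$$p(x)=96\big(\tfrac14-|x|\big)_+^2\le6.$$

**Lemma 2.** *For $\xi=(\xi_1,\dots,\xi_l)$, any $v\in\mathbb R^l$ and any Borel set $E$,*
$$|\mathbb P(\xi+v\in E)-\mathbb P(\xi\in E)|\le7\|v\|, \tag{3.1}$$
$$\mathbb P(\xi+v\in E)\le512\sum_s|v_s|^3+e^{216\|v\|^2}\,\mathbb P(\xi\in E)^{1/2}. \tag{3.2}$$

*Proof.* Put $p_u(x)=p(x-u)$. The derivative of $\sqrt p$ has squared $L^2$ norm $48$, so $\int(\sqrt{p_u}-\sqrt p)^2\le48u^2$. This squared Hellinger distance is subadditive over products, and its square root bounds the total variation distance. That gives (3.1).

Let $F_u=\{p>0,\ p_u\le4p\}$. Outside $F_u$ we have $\sqrt p\le\sqrt{p_u}/2$. Since $\sqrt p$ is $\sqrt{96}$-Lipschitz, this forces $\sqrt{p_u}\le2\sqrt{96}\,|u|$. Hence
$$\int_{F_u^c}p_u\le2\int_0^{2|u|}96y^2\,dy=512|u|^3.$$
Also $2p_u-p\ge0$ outside $F_u$, and $(\sqrt{p_u}+\sqrt p)^2\le9p$ on $F_u$. Thus
$$\int_{F_u}\frac{p_u^2}{p}=\int_{F_u}(2p_u-p)+\int_{F_u}\frac{(p_u-p)^2}{p}\le1+432u^2.$$
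A union bound outside $\prod_sF_{v_s}$ and the Cauchy–Schwarz inequality inside it give (3.2). ∎

Fix a tracker and a time $l$. Let $\Pi$ be the orthogonal projection on the row space $V$ of $H_l$, so that $Y_l$ is a function of $\Pi X$. Mean vectors are specified up to time $l$ and continued constantly afterwards.

Apply (3.1) with $v=\Pi(\mu-\mu')$. If
$$\|\Pi(\mu-\mu')\|<\tfrac1{14}\quad\text{and}\quad|\mu_l-\mu'_l|>2x, \tag{3.3}$$
then the two laws of $Y_l$ are at total variation distance less than $1/2$. So under at least one of $\mu,\mu'$ the error exceeds $x$ with probability greater than $1/4$.

Let $e_n\in\mathbb R^l$ be the indicator of the last $n$ coordinates. Given $0=n_0<n_1<\dots<n_{d+1}\le l$, count the coordinates backwards and cut them into $d+1$ blocks at $n_1,\dots,n_d$. Since $\dim V\le d$, some nonzero vector $f^0$ is constant on each block and has $\Pi f^0=0$. Scale it so that $\|f^0\|_\infty=1$ and $f^0=1$ on some block, say the $j$th.

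Let $f$ be obtained by resetting the last $n_{j-1}$ coordinates to $1$. Then $f_l=1$ and
$$\Pi f=\Pi(f-f^0),\qquad|f-f^0|\le2e_{n_{j-1}}\ \text{ coordinatewise}. \tag{3.4}$$
The vector $f$ is a constant of size at most $1$ plus multiples of $e_{n_j},\dots,e_{n_d}$ with coefficients of size at most $2$. As $d\le2J$, we can divide these jumps between two sequences. Thus for $\epsilon>0$ we can write
$$\epsilon f=\mu-\mu', \tag{3.5}$$
where each of $\mu,\mu'$ has at most $J$ transitions, is constant on the last $n_j$ coordinates, and stays within $3d\epsilon$ of $1/2$.

Now take $l=2N$, $R=\lfloor N^{1/(d+1)}\rfloor$ and $n_i=R^i$. Put $K=\sqrt R/(100d)$ and $\epsilon=3K/\sqrt{n_j}$. Then $3d\epsilon<1/4$, and both sequences lie in $\mathcal P_J(N)$ with age at least $n_j$. By (3.4),
$$\epsilon\|\Pi f\|\le6K/\sqrt R<1/14.$$
So (3.3) holds with $x=K/\sqrt{n_j}$, and the tracker does not have loss $K$. This proves (a).

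*Step 2*: Fix $l>N$, put $W_s=X_{l+1-s}$, and define $m$ by $2^{m+1}\le N<2^{m+2}$.

For $0\le n\le2^m$ define a vector $a(n)$ with coordinates indexed by $0,\dots,m$ as follows. Put $a(0)=0$. Let $a(2^j)$ have the single nonzero entry $2^{j/2}$ in position $j$, and interpolate linearly in $n$ between consecutive powers of two. For $n\ge1$, the vector $a(n)$ is nonnegative and is supported on at most two consecutive indices $j$, all with $2^j>n/2$. Moreover
$$\sum_j2^{-j/2}a_j(n)=1. \tag{3.6}$$

Given $w_0,\dots,w_m\in\mathbb R^{d-1}$, write $Ga=\sum_ja_jw_j$. Our $d$ weighted sums are
$$B=2^{-m}\sum_{2^m<s\le2^{m+1}}W_s,\qquad S=\sum_{s=1}^{2^m}(W_s-B)\,G\big(a(s)-a(s-1)\big).$$
Let $y\in\mathbb R^{d-1}$ and $y_j=\langle y,w_j\rangle$. The coefficients of the $W_s$ in $\langle y,S\rangle$ have sum of squares
$$y_0^2+\sum_{j<m}(\sqrt2\,y_{j+1}-y_j)^2+y_m^2\le6\sum_j\langle y,w_j\rangle^2. \tag{3.7}$$

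Let $\mathcal A_n$ be the set of vectors $\sum_{i=1}^J\Delta_ia(\nu_i)$ with real $\Delta_i$ and integers $n\le\nu_i\le2^m$. Put $n^*=\min(\tau(l),2^m)$, so that $n^*\ge\tau(l)/4$. For $s\le2^m$ we can write
$$\mathbb EW_s-\mathbb EB=\sum_{i=1}^J\Delta_i\mathbf 1(s\le\nu_i),\qquad n^*\le\nu_i\le2^m.$$
Indeed, there is one term for each $\nu<2^m$ with $\mathbb EW_\nu\ne\mathbb EW_{\nu+1}$. A term with $\nu=2^m$ is needed only if there is a further transition between $W_{2^m}$ and $W_{2^{m+1}}$. So at most $J$ terms are needed.

With $a^*=\sum_i\Delta_ia(\nu_i)\in\mathcal A_{n^*}$, telescoping and (3.6) give
$$\mathbb ES=Ga^*,\qquad\mu_l=\mathbb EB+\sum_j2^{-j/2}a^*_j.$$

Suppose that a seminorm $|\cdot|_*$ and numbers $\kappa,\lambda>0$ satisfy
$$\|a-a'\|_1\le\kappa|G(a-a')|_*\quad\text{for all }a,a'\in\mathcal A_1, \tag{3.8}$$
$$\mathbb P(|S-\mathbb ES|_*>\lambda)\le\alpha/2. \tag{3.9}$$
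Find the largest $n\le2^m$ for which some $\hat a\in\mathcal A_n$ has $|S-G\hat a|_*<2\lambda$. For measurability, take the first such $\hat a$ in a fixed list of the vectors with rational $\Delta_i$. Output
$$Y_l=B+\sum_j2^{-j/2}\hat a_j,$$
or $0$ if no $n$ qualifies.

If $|S-\mathbb ES|_*\le\lambda$, then $n^*$ qualifies. Hence $\hat a\in\mathcal A_{n^*}$ and $\|\hat a-a^*\|_1\le3\kappa\lambda$. Both vectors are supported where $2^j>\tau(l)/8$, so
$$|Y_l-\mu_l|\le|B-\mathbb EB|+9\kappa\lambda/\sqrt{\tau(l)}.$$
Applying Lemma 1(a) to $B$ shows that the loss at level $\alpha$ is at most
$$9\kappa\lambda+\sqrt{2\log(4/\alpha)}. \tag{3.10}$$

*Step 3*: It suffices to treat $d=2J+1$. Take $w_j=((j/m)^i)_{0\le i<2J}$ and the maximum norm. By (3.7) and Lemma 1(a), the estimate (3.9) holds with $\lambda=\sqrt{3(m+1)\log(8J/\alpha)}$.

Let $h=a-a'$ with $a,a'\in\mathcal A_1$. It is a sum of $2J$ terms, each of one sign and supported on at most two consecutive indices. In any subsequence of nonzero entries of $h$ with alternating signs, each entry receives a contribution of its own sign from some term. No term can do this for two of those entries. Thus $h$ has at most $2J-1$ sign changes.

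Form a polynomial $q(x)=\pm\prod_i(x-x_i)$ with one root of the form $(j+\frac12)/m\in[0,1]$ at each sign change, so that $h_jq(j/m)\ge0$ for all $j$. Then $|q(j/m)|\ge(2m)^{1-2J}$, and the absolute values of the coefficients of $q$ sum to at most $2^{2J-1}$. Therefore
$$(2m)^{1-2J}\|h\|_1\le\sum_jh_jq(j/m)\le2^{2J-1}\|Gh\|_\infty.$$
So (3.8) holds with $\kappa=(4m)^{2J-1}$, and (3.10) proves (b). ∎

## 4 Proof of Theorem 2

The cases $d=1,2$ were proved in Section 3, so let $d\ge3$. All constants are now absolute, $N$ is large and $\alpha=1/4$. Steps 1 and 2 obtain the upper bounds from better choices of the $w_j$. Step 3 proves a lower bound by a change of measure. Step 4 strengthens it for small $d$ by comparing volumes.

*Step 1*: Suppose $d-1\ge200\log L$. Take $w_0,\dots,w_m$ from $k=\lceil(m+1)/(d-1)\rceil$ independent, uniformly random orthonormal bases of $\mathbb R^{d-1}$. Since $m+1\le2L$, we have $(m+1)^2e^{-(d-1)/72}<1$. By Lemma 1(c) we can fix a choice with $|\langle w_i,w_j\rangle|\le1/6$ for all $i\ne j$.

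Put $|x|_*=\max_j|\langle w_j,x\rangle|$. The vector $h=a-a'$ in (3.8) has at most four nonzero entries. If $h_j$ is the largest in absolute value, then
$$|\langle w_j,Gh\rangle|\ge|h_j|/2\ge\|h\|_1/8.$$
So we may take $\kappa=8$. Also $\sum_i\langle w_j,w_i\rangle^2\le k$. By (3.7), Lemma 1(a) and a union bound, (3.9) holds with $\lambda=C\sqrt{k\log L}$. Hence
$$K_1(d,N)\le C\sqrt{\max(1,L/d)\log L}. \tag{4.1}$$

*Step 2*: For smaller $d$ we need a long polygon that keeps away from itself, with constants independent of the dimension.

**Lemma 3.** *For all $m,r\ge1$ there are $z_0,\dots,z_m\in\mathbb R^r$ with $\|z_j\|\le2$ such that*
$$\Big\|\sum_j(\pi_j-\pi'_j)z_j\Big\|\ge c\,(m+1)^{-1/r}\|\pi-\pi'\|_1$$
*whenever $\pi,\pi'$ are probability vectors, each supported on at most two consecutive indices.*

*Proof.* Put $q=\lceil(m+1)^{1/r}\rceil$ and $\delta=1/q\ge\frac12(m+1)^{-1/r}$. Traversing the grid $\{0,\dots,q-1\}^r$ back and forth gives distinct points $y_0,\dots,y_m$, with consecutive points at distance $1$. Put $o_j=\delta y_j/\sqrt r$, so that $\|o_j\|\le1$.

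If $r\le2$, take $z_j=o_j$. Disjoint lattice edges are at distance at least $1$. Two points on equal or consecutive edges, at path distance $x$, are at Euclidean distance at least $x/\sqrt2$, and their probability vectors differ by at most $2x$ in $\ell_1$. So the left side of the claimed inequality is at least $\delta\|\pi-\pi'\|_1/4$.

If $r\ge3$, let $z_j=o_j+\delta\zeta_j$, with the $\zeta_j$ independent and uniform in the unit ball. The edge $[z_i,z_{i+1}]$ lies within $2\delta$ of $o_i$. Call edges $i,j$ *close* if $\|o_i-o_j\|\le5\delta$, allowing $i=j$. Edges that are not close are at distance at least $\delta$, which suffices for them.

For close $i,j$, let $\Sigma$ be the set of vectors $x$ supported on $\{i,i+1,j,j+1\}$ with zero sum and $\|x\|_\infty=1$. For $0<\eta<1$, let $E_{ij}$ be the event that $\|\sum_kx_kz_k\|\le\eta\delta$ for some $x\in\Sigma$.

The set $\Sigma$ is the unit sphere of a normed space of dimension at most three. So it has an $(\eta/28)$-net in the maximum norm with at most $C\eta^{-2}$ points. The points $z_k$ involved lie within $7\delta$ of $o_i$. Hence on $E_{ij}$ some net point has $\|\sum_kx_kz_k\|\le2\eta\delta$. For a fixed net point this has probability at most $(2\eta)^r$, as we see by conditioning on all variables except one $\zeta_k$ with $|x_k|=1$. Since $r-2\ge r/3$,
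$$\mathbb P(E_{ij})\le C\eta^{-2}(2\eta)^r\le(C\eta^{1/3})^r.$$

The unit cubes centred at lattice points within $5\sqrt r$ of $y_i$ lie in a ball of radius $6\sqrt r$. So each edge is close to at most $30^r$ edges. Each $E_{ij}$ therefore shares a variable with at most $8\cdot30^r$ other events. For a small absolute $\eta$, Lemma 1(d) gives an outcome in which no $E_{ij}$ occurs. For close edges the left side of the claimed inequality is then at least $\eta\delta\|\pi-\pi'\|_1/4$. ∎

Apply Lemma 3 with $r=d-2$. Take $w_j=(1,z_j)$ and the Euclidean norm. Summing (3.7) over an orthonormal basis and using $\operatorname{Var}W_s\le1/4$ gives $\mathbb E\|S-\mathbb ES\|^2\le8(m+1)$. By Markov's inequality, (3.9) holds with $\lambda=8\sqrt{m+1}$.

For (3.8), write $a=x\pi$ and $a'=x'\pi'$ with real $x,x'$ and with $\pi,\pi'$ as in Lemma 3. Put $D=\|G(a-a')\|$. The first coordinate gives $|x-x'|\le D$. The other coordinates give
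$$|x'|\,\Big\|\sum_j(\pi_j-\pi_j')z_j\Big\|\le D+2|x-x'|\le3D.$$
Hence
$$\|a-a'\|_1\le|x-x'|+|x'|\,\|\pi-\pi'\|_1\le CL^{1/(d-2)}D.$$
By (3.10), $K_1(d,N)\le CL^{1/2+1/(d-2)}$ for every $d\ge3$. When $\log L<d<200\log L+1$, this bound has the order of $\Phi$. Together with (4.1), it proves all the upper bounds.

*Step 3*: Consider a tracker with loss $K$. Since $\sqrt{\log L}\le\Phi\le L^{3/2}$ and $N$ is large, it suffices to treat $1\le K\le L^2$. Take $l=2N$, with $\xi,V,\Pi,e_n$ as in Section 3.

Let $\mathcal N$ be the set of powers of $100$ in $[N^{1/4},N^{1/2}]$. Its size $M$ satisfies $L/20\le M\le L$. Put $u_n=e_n/\sqrt n$ for $n\in\mathcal N$. The Gram matrix of these vectors has entries $10^{-|i-j|}$, and so has norm at most $2$. Consequently every orthogonal projection $Q$ of rank at most $d$ satisfies
$$\sum_{n\in\mathcal N}\|Qu_n\|^2\le2\min(d,M). \tag{4.2}$$

The intervals $I_n=\frac12+[K/\sqrt n,\,9K/\sqrt n]$, $n\in\mathcal N$, are disjoint. By (2.1),
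$$\mathbb P(Y_l\in I_n)\ge\tfrac34\quad\text{if}\quad\mu=(\tfrac12+y)e_l+xKu_n,\quad 3\le x\le7,\quad|y|\le K/\sqrt n. \tag{4.3}$$
Thus the tracker identifies the scale $n$.

We would like to apply (3.2) to a multiple of $\Pi u_n$, but this vector may have large coordinates. We first replace it by a flat vector with the same projection.

Put $k=\lceil L^8\rceil$ and $F_0=\emptyset$. For $0\le i<k$, let $Q_i$ be the orthogonal projection on $\{h\mathbf 1_{F_i^c}:h\in V\}$. Form $F_{i+1}$ by adding to $F_i$ every coordinate at which some $Q_iu_n$ exceeds $1/k$ in absolute value. Each round adds at most $Mk^2$ coordinates. Define
$$v_n=\frac1k\sum_{i=0}^{k-1}\big(u_n\mathbf 1_{F_i}+Q_iu_n\big).$$

Each summand has the same inner product with every $h\in V$ as $u_n$ does, so $\Pi v_n=\Pi u_n$. The two parts of a summand have disjoint supports, and $\|Q_iu_n\|\le\|u_n\mathbf 1_{F_i^c}\|$. Hence $\|v_n\|\le1$. By convexity and (4.2),
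$$\sum_n\|v_n\|^2\le M^2k^3N^{-1/4}+2\min(d,M)\le3\min(d,M).$$
A given coordinate of $Q_iu_n$ exceeds $1/k$ in absolute value for at most one $i$, because it vanishes in later rounds. Therefore $\|v_n\|_\infty\le N^{-1/8}+2/k\le3/k$.

Let $\mathbb P_0$ correspond to the constant mean $1/2$. By Markov's inequality and the disjointness of the $I_n$, some $n$ satisfies both
$$\|v_n\|^2\le9\min(d,M)/M\quad\text{and}\quad\mathbb P_0(Y_l\in I_n)\le3/M.$$
Use (4.3) with $x=3$, $y=0$, and (3.2) with $v=3Kv_n$. The cubic term is at most $CK^3/k\le1/4$, so
$$\tfrac12\le\exp\big(CK^2\min(d,M)/M\big)\sqrt{3/M}.$$
It follows that
$$K\ge c\sqrt{\max(1,L/d)\log L}. \tag{4.4}$$
This is the required bound for $d>\log L$.

*Step 4*: Let $3\le d\le\log L$. Enlarging $V$, we may assume $\dim V=d$. We use the two free parameters $x,y$ in (4.3) to remove two dimensions from a volume count.

The constant means $\frac12$ and $\frac12+3K/\sqrt N$ cannot satisfy (3.3) with tolerance $K/\sqrt N$. Hence $\|\Pi e_l\|\ge\sqrt N/(42K)$. Put
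$$z=\frac{\Pi e_l}{\|\Pi e_l\|},\qquad\bar u_n=\Pi u_n-\langle\Pi u_n,z\rangle z,\qquad\sigma_n=\max\Big(1,\frac{K\|\bar u_n\|}{\sqrt d}\Big).$$
Consider the points
$$v=xK\bar u_n+x'z,\qquad3\le x\le7,\quad|x'|\le2\sigma_n\sqrt d. \tag{4.5}$$
Each equals $\Pi(ye_l+xKu_n)$ for some $y$. Since $\sigma_n\le K$, this $y$ satisfies
$$|y|\le42K\,(2K\sqrt d+7K)/\sqrt N\le K/\sqrt n.$$
So (4.3) applies to each of these points.

We can choose at least $\sigma_n^2$ points (4.5) at mutual distance at least $\sqrt d$. If $\sigma_n=1$, one point suffices. Otherwise the points fill a square of side $4\sigma_n\sqrt d$.

Let $D_n\subset V$ be the set of values of $\Pi(X-\frac12e_l)$ for which the output lies in $I_n$. These sets are disjoint. Since $\mathbb E\|\Pi\xi\|^2\le d/16$, we have $\|\Pi\xi\|<\sqrt d/2$ with probability at least $3/4$. For each chosen $v$, the vector $v+\Pi\xi$ therefore lies, with probability at least $1/2$, in the intersection of $D_n$ with the open ball of radius $\sqrt d/2$ about $v$. By Lemma 1(b), this intersection has volume at least $c^d$.

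For fixed $n$ these balls are disjoint, and they lie within $10\sigma_n\sqrt d$ of the origin. So $D_n$ occupies volume at least $c^d\sigma_n^2$ within that distance of the origin. By Lemma 1(c), for every $\sigma\ge1$,
$$\#\{n\in\mathcal N:\sigma\le\sigma_n<2\sigma\}\le C^d\sigma^{d-2}.$$

By (4.2), at least half of the $n\in\mathcal N$ have $\|\bar u_n\|^2\le4d/M$. For these, $\sigma_n\le\sigma^*:=\max(1,2K/\sqrt M)$. Summing over the powers of two $1\le\sigma\le\sigma^*$ gives
$$M/2\le2C^d(\sigma^*)^{d-2}.$$
As $d\le3(d-2)$, we get $\sigma^*\ge cL^{1/(d-2)}$. On the other hand, (4.4) gives $K\ge c\sqrt L$, so $\sigma^*\le CK/\sqrt L$. Hence $K\ge cL^{1/2+1/(d-2)}$.

Every sequence used in these lower bounds, and in Section 3 for $J=1$, has at most one transition, located in $(N,2N]$. Since $t\ge3N$, its epochs have length at least $N$. ∎

## 5 Proof of Corollary 3

In both directions we condition on the sampling times.

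*Step 1*: Let $\rho_d$ denote the value claimed in the corollary. Suppose $\rho_d<\rho<(\gamma_0-\beta)/2$, since larger $\rho$ impose no requirement. Choose $0<\theta<\rho-\rho_d$.

By Lemma 1(a), outside an event of probability $t^2\exp(-t^{2\rho}/8)$, every interval of $w\ge t^{\beta+2\rho}$ times contains at least $wt^{-\beta}/2$ sampling times. The sampled sequence then lies in $\mathcal P_1(N)$ with $N=\lfloor t^{\gamma_0-\beta}/2\rfloor$. Moreover, every $l$ covered by (2.3) has age at least $t^{\gamma-\beta}/4$.

Use the tracker of Theorem 1 at level $\alpha=\exp(-t^{2\theta})$. Outside a further event of probability $t\alpha$, the error at all these $l$, for all $\gamma$, is at most
$$C(\log t)^{3/2}\,t^{\rho_d+\theta-(\gamma-\beta)/2}\le\mu_0t^{-b}.$$
For large $t$ the total failure probability is below $\exp(-t^\theta)$. So $\rho$ is attainable.

*Step 2*: Let $d\le2$ and $0<\rho<\rho_d$. Choose $\eta$ with $2\rho<\eta<(\gamma_0-\beta)/(d+1)$. Put $t_0=\lfloor t/2\rfloor$ and $n_i=\lceil t^{\beta+i\eta}\rceil+1$ for $1\le i\le d+1$.

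Consider the event that $t_0$ is sampled and that, for each $i\le d$, the interval $(t_0-n_i,t_0]$ contains at most $Ct^{i\eta}$ sampling times. By independence and Markov's inequality, it has probability at least $1/(2t)$ for a suitable $C$.

Fix sampling times in this event. The output at time $t_0$ is a function of $d$ weighted sums of $X_1,\dots,X_{t_0}$, with zero weights at unsampled times. So (3.4) gives an index $j$ and a vector $f$ with
$$\|\Pi f\|\le Ct^{(j-1)\eta/2}.$$
Round the values of $f$ to multiples of $1/t$. This leaves the value $1$ unchanged and alters $\|\Pi f\|$ by at most $1$.

Take $\gamma=\beta+j\eta$, $b=j\eta/2-\rho$ and $\epsilon=3t^{-b}$. Then $\epsilon\to0$ and $\epsilon\|\Pi f\|\le Ct^{\rho-\eta/2}\to0$. For large $t$, the two sequences in (3.5) are admissible, and $t_0$ is at least $t^\gamma$ after the start of its epoch in both. They satisfy (3.3) with $x=t^{-b}$. Hence one of them violates (2.3) with conditional probability greater than $1/4$.

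As the sampling times vary, the rounding leaves at most $Ct^{d+1}$ possible sequences. One fixed admissible sequence therefore violates the requirement with probability at least $ct^{-d-2}$. For every $\theta>0$ this exceeds $\exp(-t^\theta)$ when $t$ is large. So $\rho$ is not attainable. ∎
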